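\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand\bR{\mathbb{R}}
\newcommand\bJ{\mathbb{J}}
\newcommand\cB{\mathcal{B}}
\newcommand\cI{\mathcal{I}}
\newcommand\cO{\mathcal{O}}
\newcommand\tr{\operatorname{tr}}

\begin{document}

\title[Converse to the dynamic programming principle]
{On the converse to the dynamic programming principle for
nondegenerate stochastic differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider families of monotone operators which assign a ``value
function'' to each small ball and terminal payoff and satisfy the
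dynamic programming principle. Under a Lipschitz condition on affine
changes of the payoff and a one-sided nondegeneracy condition, we prove
that such a family has a second-order generator at almost every point.
Linearity, convexity, and continuous dependence on the position of the
ball are not assumed. A similar result holds for monotone semigroups
satisfying a $C^{2}$ regularity bound, and it fails without
nondegeneracy.

Suppose that the family is uniformly nondegenerate: its increments are
dominated by an extremal Bellman problem, and the value of the zero
payoff is of the order of the squared radius. Then the generator is a
measurable Isaacs operator, the value functions solve its equation, and
they are the values of a stochastic differential game with switching
costs. Such families form a compact class when the constants are fixed,
which gives $G$-compactness for Isaacs equations. We also bound, on
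average, the number of dyadic scales on which they are far from every
equation with constant coefficients.
\end{abstract}

\maketitle

\section{Introduction}

The theory of stochastic differential games usually proceeds from the
coefficients to the value function, and then to the dynamic programming
principle and the Isaacs equation. This is the route of Fleming and
Souganidis \cite{FS}. For uniformly nondegenerate games in domains,
Krylov \cite{Kr1,Kr2} proved the principle with arbitrary stopping times
and measurable running payoffs. He also showed in \cite{Kr2} that the
value depends on the game only through the sign of its Isaacs operator.

Here we go in the opposite direction. Suppose that only the values are
given and that they obey the dynamic programming principle. Is there an
Isaacs operator behind them, and is there a game? The question comes up
whenever one takes a limit of games with no control on the oscillation
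of the coefficients. The principle and the H\"older estimate of
\cite{Kr2} survive in the limit, whereas the coefficients need not
converge.

In the linear case this is the problem of finding Dynkin's
characteristic operator \cite{Dy} of a Markov process. Related linear
results are the theory of quasi-diffusion processes \cite{Kr66} and the
$G$-convergence of operators in nondivergence form \cite{ZS,Kr85}.

For nonlinear monotone semigroups, Alvarez, Guichard, Lions, and Morel
\cite{AGLM} obtained a generator assuming translation invariance. Biton
\cite{Bi} relaxed this to an approximate invariance, under which the
generator is continuous in the space variable. Guillen and Schwab
\cite{GS} represent operators with a comparison property in min--max
form, the operator itself being given. Coquet, Hu, M\'emin, and Peng
\cite{CHMP} derive a generator from time consistency and domination for
nonlinear expectations on a Wiener space, where the diffusion matrix is
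not controlled. We know of no earlier result that produces the generator
of a fully nonlinear family with no regularity in the space variable.

Our main result, Theorem \ref{thm gen}, does this. Besides monotonicity
and dynamic programming it uses two conditions, both concerning
quadratic payoffs only. The first bounds the effect of adding an affine
function. The second says, roughly, that in each direction the
maximizing player can force some noise. The conclusion is that the
characteristic operator exists almost everywhere. Theorem
\ref{thm semi} is the counterpart for semigroups, which may be nonlocal.

The other results concern uniformly nondegenerate families (Definition
\ref{def und}). Their generators are precisely the normalized measurable
Isaacs operators with the same bounds (Theorem \ref{thm isaacs}). For
$d=2$ the correspondence is one-to-one. For $d\geq3$ it need not be, but
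the family is still the value of a game in which one player pays for
changing actions (Theorem \ref{thm game}). Theorem \ref{thm comp} shows
that any sequence of games with common bounds has a subsequence with a
uniquely determined limit operator. No periodicity, stationarity, or
convexity is involved. Theorem \ref{thm scales} is a quantitative
companion of Theorem \ref{thm gen}. It says something even about games
with smooth coefficients, since its constant does not depend on their
smoothness.

The idea of deciding the sign of an operator from the size of a contact
set comes from the work on stochastic homogenization of Caffarelli,
Souganidis, and Wang \cite{CSW} and Armstrong and Smart \cite{AS}. They
use stationarity and an ergodic or mixing assumption. Our observation is
that, by dynamic programming, a contact point found on one scale
satisfies an inequality on all smaller scales. All contact points
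therefore lie in one fixed set, and Lebesgue's density theorem can be
applied to it.

Sections \ref{sec main} and \ref{sec whole} contain the statements.
Section \ref{sec aux} gives the form of Aleksandrov's estimate that we
need, and the generators are constructed in Section \ref{sec gen}.
Sections \ref{sec isaacs}--\ref{sec scales} deal with the uniformly
nondegenerate case.

\section{Main results for bounded domains}\label{sec main}

Fix $d\geq2$, an open set $\cO\subset\bR^{d}$, and a constant $K\geq1$.
An open ball $D=D_{r}(x)$ is called \emph{admissible} if
$\bar D\subset\cO$ and $r<1/(4K)$. We write $x_{D}$ and $r_{D}$ for its
center and radius. Balls on which $V$ acts are always admissible. By $N$
we denote constants which may change from line to line.

\begin{definition}\label{def val}
A \emph{valuation} is a family of maps
$V_{D}:C(\partial D)\to C(\bar D)$, indexed by admissible balls, such
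that $V_{D}g=g$ on $\partial D$, $V_{D}g\leq V_{D}g'$ if $g\leq g'$, and
the dynamic programming principle holds:
\begin{equation}\label{dpp}
V_{D'}(V_{D}g)=V_{D}g\quad\text{in }D'
\quad\text{whenever }\bar D'\subset D .
\end{equation}
A continuous function $u$ on an open set $U\subset\cO$ is
\emph{$V$-harmonic} if $u=V_{D}u$ in $D$ whenever $\bar D\subset U$.
\end{definition}

Let $\bJ$ be the set of triples $j=(z,p,M)$, where $z\in\bR$,
$p\in\bR^{d}$, and $M$ is a symmetric $d\times d$ matrix. We denote the
operator norm of $M$ by $|M|$ and its largest eigenvalue by
$\lambda_{\max}(M)$. Put
$$
q_{j,x}(y)=z+p\cdot(y-x)+\tfrac12M(y-x)\cdot(y-x),
$$
$$
h_{r}(x,j)=r^{-2}\big[V_{D_{r}(x)}q_{j,x}(x)-z\big].
$$

\begin{assumption}\label{as affine}
For each $D$, each polynomial $q$ of degree at most two, and each affine
function $\ell$, we have in $D$
$$
|V_{D}(q+\ell)-V_{D}q-\ell|
\leq2Kr_{D}^{2}\big(|\nabla\ell|+\sup_{D}|\ell|\big).
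$$
\end{assumption}

\begin{assumption}\label{as nondeg}
As $n\to\infty$,
$$
\mu(n):=\inf_{x\in\cO,\,|\xi|=1}\,\limsup_{r\downarrow0}
h_{r}\big(x,(0,0,n\xi\otimes\xi)\big)\to\infty .
$$
\end{assumption}

In terms of games, Assumption \ref{as affine} plays the role of a bound
on the drift and the discount rate. Assumption \ref{as nondeg} plays the
role of the condition
$\sup_{\alpha}\inf_{\beta}a^{\alpha\beta}\xi\cdot\xi\geq\delta|\xi|^{2}$,
which allows every single matrix $a^{\alpha\beta}$ to be degenerate.

\begin{theorem}\label{thm gen}
Let $V$ be a valuation satisfying Assumptions \ref{as affine} and
\ref{as nondeg}. Then there are a Borel null set $Z$ and a Borel
function $H:(\cO\setminus Z)\times\bJ\to(-\infty,\infty]$ with the
following property. If $x\in\cO\setminus Z$, $j\in\bJ$, and a continuous
function $\varphi$ satisfies $\varphi(y)=q_{j,x}(y)+o(|y-x|^{2})$, then
\begin{equation}\label{gen}
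\lim_{r\downarrow0}\frac{V_{D_{r}(x)}\varphi(x)-\varphi(x)}{r^{2}}
=H(x,j).
\end{equation}
Moreover,
\begin{equation}\label{lip}
H(x,j')\leq H(x,j)+\tfrac12\lambda_{\max}(M'-M)+4K(|z'-z|+|p'-p|).
\end{equation}
\end{theorem}

We call $H$ the \emph{generator} of $V$ and identify operators which
agree for almost all $x$. We write
$H[u](x)=H(x,u(x),\nabla u(x),\nabla^{2}u(x))$.

Next, fix $\delta\in(0,1/(2d)]$. Let $\cB$ be the compact convex set of
triples $\beta=(a,b,c)$, where $a$ is a symmetric matrix and
$$
a\geq\delta I,\quad\tr a=1/2,\quad|b|\leq K,\quad0\leq c\leq K .
$$
The condition on the trace only fixes the time scale. Set
$$
L^{\beta}j=\tr(aM)+b\cdot p-cz,\qquad P(j)=\max_{\beta\in\cB}L^{\beta}j,
$$
and let $L^{\beta}$ and $P$ act on functions in the same way as $H$.
Denote by $P_{D}g$ the solution in $C^{2}(D)\cap C(\bar D)$ of the
Bellman equation $P[u]=0$ with $u=g$ on $\partial D$ (see
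\cite[Chapter 17]{GT}).

\begin{definition}\label{def und}
A valuation $V$ is \emph{uniformly nondegenerate} if there is a constant
$K_{1}$ such that, for all $D,g,g'$,
\begin{equation}\label{dom}
V_{D}g-V_{D}g'\leq P_{D}(g-g'),
\end{equation}
\begin{equation}\label{zero}
|V_{D}0|\leq K_{1}r_{D}^{2}.
\end{equation}
\end{definition}

Let $\cI$ be the class of Borel functions $H:\cO\times\bJ\to\bR$ such
that $H(\cdot,0)$ is bounded and $H(x,j)-H(x,j')\leq P(j-j')$. These are
Isaacs operators. Indeed, if $j_{1}=0,j_{2},\dots$ is dense in $\bJ$, we
have the familiar representation
\begin{equation}\label{maxmin}
H(x,j)=\sup_{i\geq1}\min_{\beta\in\cB}
\big[L^{\beta}j+H(x,j_{i})-L^{\beta}j_{i}\big].
\end{equation}

\begin{remark}\label{rem games}
Consider a game satisfying Assumption 2.1 of \cite{Kr2}, with bounded
$c$ and $f$. In particular, $\sigma^{\alpha\beta}$ and $b^{\alpha\beta}$
are bounded and Lipschitz in $x$, the matrix $a=\sigma\sigma^{*}/2$ is
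uniformly nondegenerate, and $c,f$ are measurable in $x$. We call the
game \emph{regular} if
$$
(2\tr a^{\alpha\beta})^{-1}(a,b,c)^{\alpha\beta}\in\cB,\qquad
|f^{\alpha\beta}|\leq K_{1}\tr a^{\alpha\beta}.
$$
This always holds for suitable $\delta,K,K_{1}$, and it puts no
restriction on the Lipschitz constants. The values
$$
V_{D}g(x)=\inf_{\boldsymbol\beta}\sup_{\alpha_{\cdot}}
E_{x}^{\alpha_{\cdot}\boldsymbol\beta(\alpha_{\cdot})}
\Big[\int_{0}^{\tau}f(x_{t})e^{-\phi_{t}}\,dt
+g(x_{\tau})e^{-\phi_{\tau}}\Big]
$$
form a valuation by Theorem 2.1 of \cite{Kr2}. It\^o's formula, applied
to $P_{D}(g-g')$ and to $r_{D}^{2}-|x-x_{D}|^{2}$, gives \eqref{dom} and
\eqref{zero}. By the \emph{operator of the game} we mean
$$
H[u]=\sup_{\alpha}\inf_{\beta}\,
(2\tr a^{\alpha\beta})^{-1}(L^{\alpha\beta}u+f^{\alpha\beta}).
$$
It belongs to $\cI$ and has the same sign as the usual Isaacs operator.
\end{remark}

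Recall from \cite{CCKS} that a continuous $u$ is an
\emph{$L_{d}$-viscosity subsolution} of $H[u]=0$ if
$$
\operatorname*{ess\,lim\,sup}_{y\to x}
H(y,u(y),\nabla\varphi(y),\nabla^{2}\varphi(y))\geq0
$$
whenever $\varphi\in W^{2}_{d,loc}$ and $u-\varphi$ has a local maximum
at $x$. Supersolutions and solutions are defined accordingly.

\begin{theorem}\label{thm isaacs}
(i) A uniformly nondegenerate valuation $V$ satisfies Assumptions
\ref{as affine} and \ref{as nondeg}, and its generator $H$ belongs to
$\cI$. Every $V$-harmonic function is an $L_{d}$-viscosity solution of
$H[u]=0$. No other element of $\cI$ has this property.

(ii) Every $H\in\cI$ is the generator of a uniformly nondegenerate
valuation. Among such valuations there are a least and a greatest one.
The least is an increasing limit of valuations of regular games.

(iii) The least and the greatest valuations coincide if $d=2$. If $H$ is
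the operator of a regular game, both equal the valuation of that game.
For $d\geq3$ and small $\delta$ they can differ.
\end{theorem}

Extremal solutions of individual equations with measurable coefficients
are known, see \cite{JS} and, for control representations in the convex
case, \cite{CPP}. The last assertion of (iii) rests on Nadirashvili's
example \cite{Na}.

Since the generator need not determine $V$, a game representing $V$ has
to carry more information than $H$. We put this information into
switching costs. Take a sequence $(D_{i},\psi_{i})$, $i\geq1$, which
lists infinitely many times each pair formed by an admissible ball with
rational center and radius and a polynomial with rational coefficients.
Let $W_{t}$ be a $d$-dimensional Wiener process relative to a complete
filtration $\{\mathcal F_{t}\}$.

The game in $D$ is as follows. The minimizer controls a progressively
measurable $\cB$-valued process $\beta_{t}=(a_{t},b_{t},c_{t})$, which
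defines
$$
x_{t}=x+\int_{0}^{t}\sqrt{2a_{s}}\,dW_{s}+\int_{0}^{t}b_{s}\,ds,\qquad
\phi_{t}=\int_{0}^{t}c_{s}\,ds,
$$
and the exit time $\tau$ of $x_{t}$ from $D$. The maximizer chooses an
integer $n$, stopping times $0=t_{0}\leq\dots\leq t_{n}$, and
$\mathcal F_{t_{k}}$-measurable indices $i_{k}$ taking finitely many
values, with $\bar D\subset D_{i_{k}}$. We put $t_{n+1}=\infty$ and
$\alpha_{t}=i_{k}$ on $[t_{k},t_{k+1})$. Given numbers $\kappa_{i}>0$,
the payoff is
$$
J=E\Big[g(x_{\tau})e^{-\phi_{\tau}}
-\int_{0}^{\tau}L^{\beta_{t}}\psi_{\alpha_{t}}(x_{t})e^{-\phi_{t}}\,dt
-\sum_{k:\,t_{k}<\tau}\kappa_{i_{k}}e^{-\phi_{t_{k}}}\Big].
$$
The value is $\inf_{\boldsymbol\beta}\sup_{\alpha_{\cdot}}J$, where
$\boldsymbol\beta$ runs over nonanticipating strategies as in
\cite{Kr2}.

\begin{theorem}\label{thm game}
Let a valuation $V$ satisfy \eqref{zero}. It is uniformly nondegenerate
if and only if there are numbers $\kappa_{i}>0$ such that, for all $D$,
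$g$, and $x\in D$, the value of the above game is $V_{D}g(x)$.
\end{theorem}

The dynamics and the running payoffs of this game are the same for all
$V$. Only the numbers $\kappa_{i}$ depend on $V$.

We write $V^{n}\to V$ if $V^{n}_{D}g\to V_{D}g$ uniformly on $\bar D$
for all $D$ and $g$.

\begin{theorem}\label{thm comp}
Any sequence of uniformly nondegenerate valuations with the same
$\delta,K,K_{1}$ has a subsequence converging to a valuation of the same
class.

In particular, for any sequence of regular games with the same
$\delta,K,K_{1}$ there is a subsequence along which the value functions
converge for all $D$ and $g$. For this subsequence there is exactly one
$H\in\cI$ such that all the limits are $L_{d}$-viscosity solutions of
$H[u]=0$.
\end{theorem}

Formula \eqref{gen} shows that the limit operator is local: on an open
set it depends only on the coefficients of the games on that set.

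For the last result, call a ball $D_{r}(x)$ \emph{$\varepsilon$-flat} if
there is an $F\in\cI$, depending on $M$ alone, with the following
property. For each $V$-harmonic $u$ in $D_{r}(x)$ with $|u|\leq r^{2}$
there is a viscosity solution $\bar u$ of $F(\nabla^{2}\bar u)=0$ in
$D_{r/2}(x)$ such that $|u-\bar u|\leq\varepsilon r^{2}$ there. For
games without running payoff the bound $|u|\leq r^{2}$ is just a
normalization.

\begin{theorem}\label{thm scales}
Let $V$ be uniformly nondegenerate, let $D_{2R}(x_{0})$ be admissible,
and let $\varepsilon>0$. For $x\in D_{R}(x_{0})$ denote by $\nu(x)$ the
number of integers $k\geq0$ such that $D_{2^{-k}R}(x)$ is not
$\varepsilon$-flat. Then $\nu$ has a measurable majorant whose integral
over $D_{R}(x_{0})$ is at most $NR^{d}$, where $N$ depends only on
$d,\delta,K,K_{1}$, and $\varepsilon$.
\end{theorem}

\section{Main result for the whole space}\label{sec whole}

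With constant times in place of exit times, the dynamic programming
principle becomes the semigroup property. Let $S_{t}$, $t\geq0$, be
order-preserving maps of $C_{b}(\bR^{d})$ into itself such that $S_{0}$
is the identity, $S_{t+s}=S_{t}S_{s}$, and $S_{t}g(x)$ is continuous in
$(t,x)$. Denote by $\|\cdot\|$ the norm of
$C^{2}_{b}=C^{2}_{b}(\bR^{d})$.

\begin{assumption}\label{as reg}
For $\varphi,\psi\in C^{2}_{b}$ and $t\leq1$,
$$
|S_{t}0|\leq Kt,\qquad
|S_{t}(\varphi+\psi)-S_{t}\varphi-\psi|\leq Kt\|\psi\|.
$$
\end{assumption}

\begin{assumption}\label{as semi}
For each $R$ there is an $n>0$ such that
$$
\limsup_{t\downarrow0}t^{-1}S_{t}\chi(x)>R
$$
whenever $x\in\bR^{d}$, $|\xi|=1$, $0\leq\chi\in C^{2}_{b}$, and
$\chi(y)=n(\xi\cdot(y-x))^{2}$ for $y$ near $x$.
\end{assumption}

Assumption \ref{as reg} is a form of the regularity axiom of
\cite{AGLM}. No locality is assumed, so jumps are allowed.

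\begin{theorem}\label{thm semi}
Under Assumptions \ref{as reg} and \ref{as semi}, for each
$\varphi\in C^{2}_{b}$ the quotient
$t^{-1}(S_{t}\varphi(x)-\varphi(x))$ has a finite limit as
$t\downarrow0$ for almost all $x$. One exceptional null set serves all
$\varphi$ in any given separable subspace of $C^{2}_{b}$.
\end{theorem}

\begin{example}
Assumption \ref{as semi} cannot be omitted. To see this we use Katok's
foliation, described in \cite{Mi}. For $p\in[1/3,2/3]$ let $\gamma_{p}$
be the distribution function of a random point of $[0,1]$ whose binary
digits are independent and equal to zero with probability $p$. It is an
increasing homeomorphism of $[0,1]$. For fixed $c$, the number
$\gamma_{p}(c)$ is the sum of a series whose $n$th term is either zero
or a product of $n$ factors equal to $p$ or $1-p$. Hence
$|\partial_{p}\gamma_{p}(c)|\leq\sum_{n}n(2/3)^{n-1}=9$.

Extend $\gamma$ by $\gamma_{p}(c+1)=\gamma_{p}(c)+1$, and continuously
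in $p$ so that it is constant for $p\leq1/3$ and for $p\geq2/3$. Then
$\Xi(p,c)=(p,\gamma_{p}(c))$ is a homeomorphism of $\bR^{2}$. The flow
given by $\Phi_{t}\Xi(p,c)=\Xi(p+t,c)$ satisfies $|\Phi_{t}x-x|\leq10t$.

Consider the points $\Xi(p,c)$ with $p\in[1/3,2/3]$, $c\in[0,1]$, for
which the zeros in $c$ have limiting frequency $p$. By the law of large
numbers and Fubini's theorem they form a set of area $1/3$. Let $Y$ be a
compact subset of it with positive area. The compact set $\Xi^{-1}Y$ is
a graph $p=\pi(c)$, so $\pi$ is continuous, and we extend it
continuously to $\bR$. Put
$$
U(\Xi(p,c))=\omega(p-\pi(c)),\quad\omega(t)=t\sin\ln|t|,\quad
S_{t}g=(g+U)\circ\Phi_{t}-U .
$$
Since $\omega$ is Lipschitz, this semigroup satisfies all the above
conditions except Assumption \ref{as semi}. However,
$t^{-1}S_{t}0(x)=\sin\ln t$ for every $x\in Y$.
\end{example}

\section{An auxiliary result}\label{sec aux}

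The following is a variant of Aleksandrov's estimate, cf.\
\cite[Chapter 3]{CC}. We prove it because we need the hypothesis to be
imposed at the contact points only.

Let $D\subset\bR^{d}$ be a ball of radius $r$, let $\eta\in(0,1]$, and
let $w\in C(\bar D)$ satisfy $w\geq0$ on $\partial D$ and
$\min w\leq-\eta r^{2}$. Call $(y,p)$ a \emph{contact pair} if
$|p|\leq\eta r/8$ and $y$ minimizes $w(y')-p\cdot y'$ over
$y'\in\bar D$. Let $\Gamma$ be the compact set of all such $y$.
Comparing with a minimum point of $w$ we get
\begin{equation}\label{deep}
w\leq-\tfrac34\eta r^{2}\quad\text{on }\Gamma .
\end{equation}
In particular, $\Gamma\subset D$.

\begin{lemma}\label{lem abp}
Let $N_{0}>0$. Suppose that $X\leq N_{0}I$ for each contact pair $(y,p)$
and each symmetric $X\geq-I$ such that
\begin{equation}\label{touch}
w(y+e)\geq w(y)+p\cdot e+\tfrac12Xe\cdot e
\quad\text{for all small }e .
\end{equation}
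Then $|\Gamma|\geq(\eta/(8N_{0}))^{d}|D|$.
\end{lemma}

\begin{proof}
For $\gamma>0$ and $x\in\bR^{d}$ put
$$
w_{\gamma}(x)=\min_{y\in\bar D}\big[w(y)+|x-y|^{2}/(2\gamma)\big].
$$
This function is semiconcave. Let $|p|\leq\eta r/8$. Minimizing first in
$x$, we see that the minimum points of $w_{\gamma}(x)-p\cdot x$ on
$\bR^{d}$ are the points $x=y+\gamma p$ with $(y,p)$ a contact pair. At
such a point the minimum defining $w_{\gamma}(x)$ is attained at $y$,
and
$$
0\leq w_{\gamma}(x+e)-w_{\gamma}(x)-p\cdot e\leq|e|^{2}/(2\gamma)
\quad\text{for all }e .
$$
Let $\Gamma_{\gamma}$ be the set of all these points $x$. Using the last
inequalities at two points $x,x'$ of $\Gamma_{\gamma}$, we obtain
$2\gamma(p'-p)\cdot e\leq|e|^{2}+|x'-x|^{2}$ for all $e$. Hence
$\nabla w_{\gamma}$ is Lipschitz on $\Gamma_{\gamma}$, and it maps
$\Gamma_{\gamma}$ onto $\{|p|\leq\eta r/8\}$.

By Aleksandrov's theorem, at almost every $x\in\Gamma_{\gamma}$ the
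function $w_{\gamma}$ has a second differential $X\geq0$, which is the
derivative of this map. Since
$w(y+e)-w(y)\geq w_{\gamma}(x+e)-w_{\gamma}(x)$, inequality
\eqref{touch} holds with $X-sI$ for every $s\in(0,1)$. Thus
$X\leq N_{0}I$, and the area formula gives
$(\eta/8)^{d}|D|\leq N_{0}^{d}|\Gamma_{\gamma}|$. Finally,
$\Gamma_{\gamma}$ lies in the $\gamma r$-neighborhood of $\Gamma$, and
we let $\gamma\downarrow0$.
\end{proof}

\section{Proof of Theorems \ref{thm gen} and \ref{thm semi}}
\label{sec gen}

Let $V$ be as in Theorem \ref{thm gen}. On $\partial D_{r}(x)$ we have
$q_{j',x}\leq q_{j,x}+\ell$ with
$$
\ell(y)=z'-z+(p'-p)\cdot(y-x)+\tfrac12r^{2}\lambda_{\max}(M'-M).
$$
Monotonicity and Assumption \ref{as affine} therefore give
\begin{multline}\label{hr}
h_{r}(x,j')\leq h_{r}(x,j)+\tfrac12\lambda_{\max}(M'-M)\\
+4K(|z'-z|+|p'-p|)+Kr^{2}|M'-M| .
\end{multline}
Let $\overline h$ and $\underline h$ be the upper and lower limits of
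$h_{r}$ as $r\downarrow0$. Both satisfy \eqref{lip}. In particular, with
the notation $j^{s}=(z,p,M-2sI)$,
\begin{equation}\label{shift}
\overline h(x,j^{s})=\overline h(x,j)-s,\qquad
\underline h(x,j^{s})=\underline h(x,j)-s .
\end{equation}
Also $\overline h>-\infty$ by \eqref{lip} and Assumption
\ref{as nondeg}.

Suppose that $q_{j,y}$ touches a $V$-harmonic function from below at
$y$. Then $h_{r}(y,j)\leq0$ for small $r$, and \eqref{lip} for
$\overline h$ yields
\begin{equation}\label{coerc}
\mu(n)\leq s/2+4K(|z|+|p|)\quad\text{if}\quad
M\geq n\xi\otimes\xi-sI,\ |\xi|=1,\ s\in\bR .
\end{equation}

The next lemma is the main step. It converts information on one scale at
one point into information on all smaller scales at many points.

\begin{lemma}\label{lem key}
Fix $j=(z,p,M)$. There is a constant $N$, depending only on $j,d,K$, and
a lower bound for the function $\mu$, with the following property. Let
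$D=D_{r}(x)$, $r\leq1/(32K)$, $\eta\in(0,1]$, and
$$
w=V_{D}q_{j,x}-q_{j,x},\qquad\min w\leq-\eta r^{2}.
$$
Then the set $\Gamma$ of Section \ref{sec aux} satisfies
$|\Gamma|\geq(\eta/N)^{d}|D|$, and
\begin{equation}\label{small}
V_{D'}q_{j,y}(y)\leq z+Nr\,r_{D'}^{2}
\quad\text{whenever}\quad y\in\Gamma\cap D',\ \bar D'\subset D .
\end{equation}
\end{lemma}

\begin{proof}
The function $u=V_{D}q_{j,x}$ is $V$-harmonic in $D$ by \eqref{dpp}. Put
$m=-\min w$. The function $w(y)-m|y-x|^{2}/(2r^{2})$ equals $-m/2$ on
$\partial D$, so it attains its minimum inside $D$. At that point $u$ is
touched from below by a quadratic polynomial with Hessian $M+mr^{-2}I$,
whose value and gradient are bounded by $N+m$ and $N+m/r$. Take $n$ with
$\mu(n)\geq0$ and apply \eqref{coerc} with $s=n+|M|-mr^{-2}$. We get
$mr^{-2}\leq N+8K(m+m/r)$, and hence
\begin{equation}\label{mbound}
m\leq Nr^{2}.
\end{equation}

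Let $(y,p')$ be a contact pair. If $X\geq-I$ satisfies \eqref{touch} for
this pair and has an eigenvalue at least $n$, then
$M+X\geq n\xi\otimes\xi-(1+|M|)I$ for a unit vector $\xi$. By
\eqref{coerc} and \eqref{mbound} we have $\mu(n)\leq N$, which bounds
$n$. Lemma \ref{lem abp} now gives the estimate of $|\Gamma|$.

Furthermore, in $D$
$$
u\geq q_{j,x}+w(y)+p'\cdot(\,\cdot-y)=:q_{j,y}+\ell,
$$
with equality at $y$. The function $\ell$ is affine, and
$|\nabla\ell|+\sup_{D}|\ell|\leq Nr$ by \eqref{mbound}. By \eqref{dpp},
monotonicity, and Assumption \ref{as affine},
$$
z+\ell(y)=V_{D'}u(y)\geq V_{D'}(q_{j,y}+\ell)(y)
\geq V_{D'}q_{j,y}(y)+\ell(y)-Nr\,r_{D'}^{2}.
$$
This is \eqref{small}.
\end{proof}

For $\varepsilon,t>0$ let $E_{t}(j,\varepsilon)$ be the set of $y\in\cO$
such that
\begin{equation}\label{setE}
V_{D'}q_{j,y}(y)\leq z+\varepsilon r_{D'}^{2}
\quad\text{for all }D'\ni y\text{ with }r_{D'}\leq t .
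\end{equation}
For fixed $D'$ the left-hand side is continuous in $y\in D'$, by
Assumption \ref{as affine}. Hence $E_{t}(j,\varepsilon)$ is closed in
$\cO$. These sets increase as $t\downarrow0$, so their union
$E(j,\varepsilon)$ is Borel.

\begin{proof}[Proof of Theorem \ref{thm gen}]
We claim that
\begin{equation}\label{dich}
\overline h(\cdot,j)\leq\varepsilon\ \text{on }E(j,\varepsilon),\qquad
\underline h(\cdot,j)\geq0\ \text{a.e.\ on }
\cO\setminus E(j,\varepsilon).
\end{equation}
The first inequality is immediate from \eqref{setE}. Suppose that
$\underline h(x,j)<-\eta$ with $\eta\in(0,1]$. Then Lemma \ref{lem key}
applies to $D_{r}(x)$ for arbitrarily small $r$. As soon as
$Nr\leq\varepsilon$, \eqref{small} shows that
$\Gamma\subset E(j,\varepsilon)$. Thus $E(j,\varepsilon)$ has positive
upper density at $x$. By Lebesgue's theorem, the points outside
$E(j,\varepsilon)$ with this property form a null set. This proves
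\eqref{dich}.

Let $Z$ be a Borel null set containing the exceptional sets in
\eqref{dich} for all rational $j$ and $\varepsilon$. Suppose that
$\underline h(x,j)<\overline h(x,j)$ for a rational $j$. By
\eqref{shift} there are rational $s$ and $\varepsilon$ such that
$\underline h(x,j^{s})<0<\varepsilon<\overline h(x,j^{s})$, and so
$x\in Z$. Therefore $\underline h=\overline h=:H$ outside $Z$ for
rational $j$, and then for all $j$ by \eqref{lip}.

For rational $j$ and real $s_{0}$, the set $\{H(\cdot,j)<s_{0}\}$
coincides outside $Z$ with the union of the sets $E(j^{s},\varepsilon)$
over rational $s$ and $\varepsilon>0$ with $s+\varepsilon<s_{0}$.
Together with \eqref{lip} this shows that $H$ is Borel.

Finally, for each $s>0$ a function $\varphi$ as in the theorem lies
between $q_{j^{s},x}$ and $q_{j^{-s},x}$ near $x$. Monotonicity and
\eqref{shift} give \eqref{gen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm semi}]
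By Assumption \ref{as reg} the quotients
$Q_{t}=t^{-1}(S_{t}\varphi-\varphi)$ are bounded and depend on $\varphi$
in a Lipschitz way, uniformly in $t\leq1$. It therefore suffices to
treat one $\varphi$. Fix $s\in\bR$ and $\varepsilon\in(0,1)$, and
consider the Borel set
$$
E=\bigcup_{k\geq1}\{y:Q_{t}(y)\leq s+\varepsilon
\text{ for all }t\leq1/k\}.
$$
We will show that $E$ has positive upper density at each $x$ with
$\liminf_{t\downarrow0}Q_{t}(x)<s-\varepsilon$. Almost every such $x$
then lies in $E$, and the theorem follows by taking all rational $s$ and
$\varepsilon$.

Let $\Lambda\geq1$ be a constant to be chosen, and take
$T\leq\Lambda^{-2}$ with $Q_{T}(x)\leq s-\varepsilon$. Put
$r=\Lambda\sqrt T$, $\eta=\varepsilon\Lambda^{-2}$, and
$$
m(y)=\min_{0\leq t\leq T}\big[S_{t}\varphi(y)-\varphi(y)-st\big].
$$
The function $m$ is continuous, $m(x)\leq-\eta r^{2}$, and
$-N_{1}T\leq m\leq0$ with $N_{1}=K(1+\|\varphi\|)+|s|$.

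Suppose that $\psi\in C^{2}_{b}$, $\psi\leq m$ on $\bR^{d}$, and
$\psi(y)=m(y)<0$. The minimum defining $m(y)$ is attained at some
$t_{*}>0$. For $t\leq t_{*}$,
$$
(\varphi+\psi)(y)+st_{*}=S_{t}S_{t_{*}-t}\varphi(y)
\geq S_{t}\big(\varphi+\psi+s(t_{*}-t)\big)(y).
$$
Hence, by Assumption \ref{as reg},
\begin{equation}\label{semi}
S_{t}(\varphi+\psi)(y)\leq(\varphi+\psi)(y)+(s+K|s|T)t
\quad\text{for small }t .
\end{equation}

Fix a smooth $\zeta$ with $0\leq\zeta\leq1$, $\zeta=1$ on $D_{1/2}(0)$,
and $\zeta=0$ outside $D_{1}(0)$. Put
$\theta(y)=N_{1}T[1-\zeta((y-x)/r)]$ and $w=m+\theta$. Then
$w(x)\leq-\eta r^{2}$ and $w\geq0$ outside $D=D_{r}(x)$. For a contact
pair $(y,p)$ of $w$ in $D$, define
$$
\psi(y')=w(y)+\zeta\big((y'-x)/(2r)\big)\,p\cdot(y'-y)-\theta(y').
$$
We have $\psi+\theta\leq w$ in $D$, and $\psi+\theta<0\leq w$ outside
$D$ by \eqref{deep}. Thus $\psi\leq m$ on $\bR^{d}$ and
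$\psi(y)=m(y)<0$. Also $\|\psi\|\leq N\Lambda^{-2}$ with
$N=N(d,N_{1})$. We fix $\Lambda$, independently of $T$, so large that
$K(\|\psi\|+|s|T)\leq\varepsilon$. Then \eqref{semi} and Assumption
\ref{as reg} give $y\in E$. Hence $\Gamma\subset E$.

It remains to check the hypothesis of Lemma \ref{lem abp} with $N_{0}$
independent of $T$. Let $X\geq-I$ satisfy \eqref{touch} and have an
eigenvalue at least $2n$, with unit eigenvector $\xi$. Put
$\omega(y')=\frac12|y'-y|^{2}\zeta(y'-y)$. Since
$X\geq2n\xi\otimes\xi-I$, we have $\psi-\omega+\chi\leq m$ on $\bR^{d}$,
where $\chi$ is $n(\xi\cdot(y'-y))^{2}$ times a cut-off function with
sufficiently small support. Apply \eqref{semi} to $\psi-\omega+\chi$ and
use Assumption \ref{as reg}. For small $t$ we get
$$
S_{t}\chi(y)\leq\big(s+K|s|T+K\|\varphi+\psi-\omega\|\big)t\leq Rt,
$$
where $R$ is independent of $T$ and $n$. By Assumption \ref{as semi}
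this is impossible for a suitable $n=n(R)$. So Lemma \ref{lem abp}
applies with $N_{0}=2n(R)$, and $|E\cap D|/|D|$ is bounded from below
independently of $T$.
\end{proof}

\section{Proof of Theorems \ref{thm isaacs} and \ref{thm comp}}
\label{sec isaacs}

We use three known facts.

\smallskip
(F1) (See \cite{CC,CCKS}.) If a continuous $u$ satisfies
$P[\pm u]\geq-N$ in the viscosity sense, then it satisfies these
inequalities in the $L_{d}$-viscosity sense, obeys the Krylov--Safonov
interior H\"older estimate, and has a second-order Taylor expansion at
almost every point. Functions of class $W^{2}_{d,loc}$ also have such
expansions almost everywhere.

\smallskip
(F2) (See \cite[Proposition 3.3]{CCKS}.) Let $w\in C(\bar D)$, $w\leq0$
on $\partial D$, and $P(0,\nabla w,\nabla^{2}w)\geq-f$ in $\{w>0\}$ in
the $L_{d}$-viscosity sense, where $f\in L_{d}(D)$. Then
$$
\sup_{D}w\leq N(d,\delta,K)\,r_{D}\|f^{+}\|_{L_{d}(\Gamma^{+})},
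$$
where $\Gamma^{+}$ is the set on which $w>0$ and $w^{+}$ equals its
concave envelope in $D$. This applies in particular to
$w\in W^{2}_{d}(D)$ satisfying the inequality almost everywhere.

\smallskip
(F3) (See \cite{Kr2}, Theorem 7.1 and the proof of Theorem 2.3.) Let $V$
and $H$ be the valuation and the operator of a regular game, and let $g$
be smooth. Then there are $u^{\pm}_{k}\in W^{2}_{d}(D)\cap C(\bar D)$,
equal to $g$ on $\partial D$, such that
$H[u^{+}_{k}]\leq0\leq H[u^{-}_{k}]$ almost everywhere and
$u^{\pm}_{k}\to V_{D}g$ uniformly.

\smallskip
Put $G_{D}(x)=r_{D}^{2}-|x-x_{D}|^{2}$. In $D$ we have
$L^{\beta}G_{D}\leq-1/2$ and $L^{\beta}G_{D}=-1+O(r_{D})$, uniformly in
$\beta$. By the maximum principle,
\begin{equation}\label{PD}
|P_{D}\varphi-\varphi|\leq2G_{D}\sup_{D}|P[\varphi]|,
\qquad\varphi\in C^{2}(\bar D).
\end{equation}
Applying this to $\varphi+P[\varphi](x)G_{D_{r}(x)}$, we obtain
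\begin{equation}\label{Plim}
r^{-2}\big[P_{D_{r}(x)}\varphi(x)-\varphi(x)\big]\to P[\varphi](x).
\end{equation}

\begin{lemma}\label{lem basic}
Let $V$ be uniformly nondegenerate.

(i) Assumptions \ref{as affine} and \ref{as nondeg} hold,
$\mu(n)\geq\delta n-K_{1}$, and the generator belongs to $\cI$.

(ii) If $u,u'$ are $V$-harmonic, then $P[u-u']\geq0$ and
$P[\pm u]\geq-K_{1}$ in the viscosity sense.

(iii) We have $|V_{D}g-V_{D}g'|\leq\max|g-g'|$. If
$\varphi\in C^{2}(\bar D)$, then $|V_{D}\varphi-\varphi|\leq NG_{D}$.
The constant $N$ and the modulus of continuity of the function
$r_{D}^{-2}(V_{D}\varphi-\varphi)(x_{D}+r_{D}y)$, $|y|\leq1$, are
controlled by $d,\delta,K,K_{1}$, and $\|\varphi\|_{C^{2}(\bar D)}$.
\end{lemma}

\begin{proof}
Assumption \ref{as affine} follows from \eqref{dom} and \eqref{PD} with
$\varphi=\pm\ell$. By \eqref{dom} and \eqref{zero},
$\pm V_{D}g\leq P_{D}(\pm g)+K_{1}r_{D}^{2}$. These inequalities,
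\eqref{dom}, and \eqref{Plim} give the rest of (i).

If a smooth $\varphi$ touches $u-u'$ from above at $x$, then
$\varphi(x)\leq P_{D_{r}(x)}\varphi(x)$ for small $r$ by \eqref{dom}.
Hence $P[\varphi](x)\geq0$ by \eqref{Plim}. The inequalities for $\pm u$
are obtained in the same way.

The first assertion of (iii) follows from \eqref{dom}. The second
follows from (ii), by comparing $\pm V_{D}\varphi$ with
$\pm\varphi+NG_{D}$. Combined with the interior estimate in (F1), it
gives the modulus of continuity.
\end{proof}

By \eqref{dpp} and Lemma \ref{lem basic} (iii), if $\bar D\subset D'$
and $\varphi$ is a polynomial, then
\begin{equation}\label{domain}
|V_{D'}\varphi-V_{D}\varphi|\leq N\max_{\partial D}G_{D'}
\quad\text{on }\bar D .
\end{equation}
The right-hand side tends to zero as $D'$ shrinks to $D$.

\begin{lemma}\label{lem ident}
Let $V$ be uniformly nondegenerate and $H\in\cI$. The following are
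equivalent.

(a) $H$ is the generator of $V$.

(b) All $V$-harmonic functions are $L_{d}$-viscosity solutions of
$H[u]=0$.

(c) For all $D$ and $\psi\in W^{2}_{d}(D)\cap C(\bar D)$, with $N$ from
(F2),
\begin{equation}\label{star}
\pm(V_{D}\psi-\psi)\leq Nr_{D}\|(H[\psi])^{\pm}\|_{L_{d}(D)} .
\end{equation}

(d) Inequalities \eqref{star} hold for all $D$ and all polynomials
$\psi$ of degree at most two.
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Let $u$ be $V$-harmonic. By (F1) it has a
second-order expansion almost everywhere, and \eqref{gen} with
$\varphi=u$ shows that $H[u]=0$ almost everywhere.

Suppose that $u$ is not an $L_{d}$-viscosity subsolution. Then there are
a ball $D=D_{r}(x)$, a function $\varphi\in W^{2}_{d}(D)$, and $\eta>0$
such that $u-\varphi$ attains its maximum over $\bar D$ at $x$ and
$H(\cdot,u,\nabla\varphi,\nabla^{2}\varphi)\leq-\eta$ almost everywhere
in $D$. Adding a small multiple of $|y-x|^{2}$ to $\varphi$ and reducing
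$\eta$, we make the maximum strict. Put
$w=u-\varphi-(u-\varphi)(x)+\gamma$, where $\gamma>0$ is so small that
$\{w>0\}\subset D_{r/2}(x)$.

By Lemma \ref{lem basic} (ii) and (F1), the function $w$ satisfies the
hypothesis of (F2) with some $f\in L_{d}$. Hence $|\Gamma^{+}|>0$.
Almost everywhere on $\Gamma^{+}$ we have $\nabla^{2}w\leq0$ and
$|\nabla w|\leq2\gamma/r$, and therefore
$$
0=H[u]\leq H(\cdot,u,\nabla\varphi,\nabla^{2}\varphi)+2K\gamma/r
\leq-\eta+2K\gamma/r .
$$
This is false for small $\gamma$. The supersolution property is
symmetric.

(b)$\Rightarrow$(c). The function $w=\pm(V_{D}\psi-\psi)$ satisfies
$P(0,\nabla w,\nabla^{2}w)\geq\mp H[\psi]$ in $\{w>0\}$ in the
$L_{d}$-viscosity sense, and (F2) applies.

Clearly (c) implies (d). Assume (d), fix $j$, and let $x$ be a Lebesgue
point of the bounded function $H(\cdot,j)$. Put $s=H(x,j)$,
$D=D_{r}(x)$, and $\psi=q_{j,x}+sG_{D}$. Since $P(0,0,2tI)=t$ for all
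real $t$, we have $H(y,j^{s})=H(y,j)-s$. Hence
$H[\psi]=H(\cdot,j)-s+O(r)$ in $D$, and
$r\|H[\psi]\|_{L_{d}(D)}=o(r^{2})$. As $\psi=q_{j,x}$ on $\partial D$,
\eqref{star} gives $h_{r}(x,j)\to s$. Using this for all rational $j$,
we get (a).
\end{proof}

Lemmas \ref{lem basic} and \ref{lem ident} prove Theorem
\ref{thm isaacs} (i).

\begin{proof}[Proof of Theorem \ref{thm comp}]
By Lemma \ref{lem basic} (iii) and a diagonal argument, along a
subsequence $V^{n}_{D}\varphi$ converges uniformly for all rational
balls and all polynomials with rational coefficients. Estimate
\eqref{domain} is uniform in $n$, so the convergence extends to all $D$.
The maps $V^{n}_{D}$ are nonexpansive, so it extends to all $g$, and
\eqref{dpp} passes to the limit. So do monotonicity, \eqref{dom}, and
\eqref{zero}. The second assertion follows from Remark \ref{rem games}
and Theorem \ref{thm isaacs} (i), since every $V$-harmonic function is
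locally of the form $V_{D}g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm isaacs} (ii) and (iii)]
We first consider a regular game with valuation $V'$ and operator $H'$.
Let $\psi$ be a polynomial, and take $u^{\pm}_{k}$ from (F3) with
$g=\psi$. Then $P[u^{-}_{k}-\psi]\geq-H'[\psi]$ and
$P[\psi-u^{+}_{k}]\geq H'[\psi]$ almost everywhere. By (F2) we get
\eqref{star} for $V'$ and $H'$. Thus $H'$ is the generator of $V'$.

Next, let $V$ be uniformly nondegenerate with generator $H$. If
$H\geq H'$, then \eqref{star} with $\psi=u^{-}_{k}$ gives
$V_{D}g\geq u^{-}_{k}$. Using $u^{+}_{k}$ in the same way, and
approximating continuous $g$ by smooth ones, we obtain
\begin{equation}\label{order}
H\geq H'\Longrightarrow V\geq V',\qquad
H\leq H'\Longrightarrow V\leq V' .
\end{equation}
This proves the assertion of (iii) about regular games.

Now let $H\in\cI$, and extend it by $H(x,j)=P(j)$ for $x\notin\cO$. Let
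$H^{n}$ be given by \eqref{maxmin} with $i\leq n$. It is the operator of
a regular game with action sets $\{1,\dots,n\}$ and $\cB$, diffusion
coefficient $\sqrt{2a}$, and running payoff
$H(x,j_{i})-L^{\beta}j_{i}$. It matters here that \cite{Kr2} allows
measurable payoffs.

We have $H^{n}\uparrow H$ and $H^{n}(\cdot,0)=H(\cdot,0)$. The
valuations $V^{n}$ of these games increase by \eqref{order}. By
\eqref{star} with $\psi=0$ they satisfy \eqref{zero} with a common
constant. By Theorem \ref{thm comp} they converge to a uniformly
nondegenerate valuation $\underline V$. Condition (d) of Lemma
\ref{lem ident} passes to the limit by dominated convergence, so the
generator of $\underline V$ is $H$. By \eqref{order}, $\underline V$ is
the least such valuation. The greatest one is obtained from the symmetry
$V_{D}g\mapsto-V_{D}(-g)$, $H(x,j)\mapsto-H(x,-j)$, which preserves both
classes. This proves (ii).

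For $d=2$ we use the classical contraction argument for equations of
Cordes type. Let $g$ be smooth. On the space of $v\in W^{2}_{2}(D)$
vanishing on $\partial D$, with the norm $\|\Delta v\|_{L_{2}}$, define
the map $v\mapsto v'$ by $\Delta v'=\Delta v-4H[g+v]$. For
$\beta\in\cB$ the matrix $4a-I$ is traceless, with Hilbert--Schmidt norm
at most $\sqrt2(1-4\delta)$. By the Miranda--Talenti inequality
$\|\nabla^{2}v\|_{L_{2}}\leq\|\Delta v\|_{L_{2}}$ for the
Hilbert--Schmidt norm, the traceless part of $\nabla^{2}v$ has
$L_{2}$-norm at most $\|\Delta v\|_{L_{2}}/\sqrt2$. Hence our map has
Lipschitz constant at most $1-4\delta+NKr_{D}$.

Thus in small balls the equation $H[u]=0$ has a $W^{2}_{2}$-solution
with boundary data $g$, and by \eqref{star} it equals $V_{D}g$. So two
valuations $V,\tilde V$ with generator $H$ agree on small balls. The
proof of Lemma \ref{lem basic} (ii) uses only small balls, and it gives
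$P[\pm(V_{D}g-\tilde V_{D}g)]\geq0$ in any $D$. By the maximum principle
$V=\tilde V$.

Finally, let $d\geq3$ and let $\cO$ be the unit ball. By
\cite{Na,Sa99}, there are two sequences of smooth matrix functions with
common ellipticity constants which converge almost everywhere to the
same $a$, while the solutions of the corresponding linear equations with
the same boundary data converge uniformly to different limits $u$ and
$\tilde u$. Normalize the traces to be $1/2$. By Theorem \ref{thm comp},
along subsequences the valuations converge to some $V$ and $\tilde V$.
Both have generator $\tr(a(x)M)$, by condition (d). The function $u$ is
$V$-harmonic and $\tilde u$ is $\tilde V$-harmonic. If $V=\tilde V$,
then $P[\pm(u-\tilde u)]\geq0$ in $\cO$, which forces $u=\tilde u$.
Hence $V\neq\tilde V$.
\end{proof}

\begin{remark}
It follows that for $d=2$ the uniformly nondegenerate valuations are
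exactly the limits of valuations of regular games with fixed $\delta,K$
and a common constant in \eqref{zero}. For $d\geq3$ we do not know
whether every uniformly nondegenerate valuation is such a limit.
\end{remark}

\section{Proof of Theorem \ref{thm game}}\label{sec game}

If $V$ is the value of the game, then \eqref{dom} follows from It\^o's
formula applied to $P_{D}(g-g')$. Conversely, let $V$ be uniformly
nondegenerate and put
$$
u_{i}=V_{D_{i}}\psi_{i},\qquad
\kappa_{i}=2\max_{\bar D_{i}}|u_{i}-\psi_{i}|+1/i .
$$
Fix $D$, $g$, $x\in D$, and $\gamma>0$, and let $u=V_{D}g$.

\emph{The lower estimate.} By Lemma \ref{lem basic} (iii) and
\eqref{domain}, there are a polynomial $\varphi$ and a rational ball
$D'\supset\bar D$ such that $|V_{D'}\varphi-u|\leq\gamma$ on $\bar D$.
Choose $i\geq1/\gamma$ with $D_{i}=D'$ and
$|\psi_{i}-V_{D'}\varphi|\leq\gamma$ on $\bar D'$. Then
$|u_{i}-\psi_{i}|\leq2\gamma$, $\kappa_{i}\leq5\gamma$, and
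$|\psi_{i}-u|\leq2\gamma$ on $\bar D$. Let the maximizer choose $i$ at
time zero and never switch. Whatever the minimizer does, It\^o's formula
gives
$$
J=\psi_{i}(x)-\kappa_{i}+E(g-\psi_{i})(x_{\tau})e^{-\phi_{\tau}}
\geq u(x)-9\gamma .
$$

\emph{The upper estimate.} Fix $i$ with $\bar D\subset D_{i}$ and put
$w=u-u_{i}$. By Lemma \ref{lem basic} and (F1), $w$ is locally H\"older
continuous in $D$ and $\min_{\beta}L^{\beta}w\leq0$ in the viscosity
sense. We smooth $w$ by stopping at a constant rate $\lambda$. Let
$w_{\lambda}\in C(\bar D)$ be the viscosity solution of
$$
\min_{\beta\in\cB}L^{\beta}w_{\lambda}+\lambda(w-w_{\lambda})=0
\ \text{in }D,\qquad w_{\lambda}=w\ \text{on }\partial D .
$$
This is a uniformly elliptic Bellman equation with constant coefficients
and a locally H\"older free term, so $w_{\lambda}\in C^{2}(D)$ (see
\cite{Sa88}). Since $w$ is a supersolution, $w_{\lambda}\leq w$. It
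follows that $\min_{\beta}L^{\beta}w_{\lambda}\leq0$.

If $\varphi$ is smooth and $|\varphi-w|\leq\varepsilon$, then
$\varphi-2\varepsilon$ is a subsolution for large $\lambda$, and so
$w_{\lambda}\geq w-3\varepsilon$. Thus for large $\lambda$ the function
$\chi_{i}=w_{\lambda}$ satisfies
\begin{equation}\label{chi}
\min_{\beta}L^{\beta}\chi_{i}\leq0\ \text{in }D,\qquad
|\psi_{i}+\chi_{i}-u|\leq\kappa_{i}/2\ \text{on }\bar D .
\end{equation}
The set $\cB$ is convex and $L^{\beta}$ is linear in $\beta$. A
partition of unity therefore gives a smooth map $\beta_{i}:D\to\cB$ with
$L^{\beta_{i}(y)}\chi_{i}(y)\leq\gamma$ in $D$.

Let the minimizer use $\beta_{t}=\beta_{\alpha_{t}}(x_{t})$ before
$\tau$ and a fixed action afterwards. The resulting It\^o equation has
bounded coefficients which are locally Lipschitz in $D$. It has a unique
strong solution up to $\tau$, and so this rule defines a nonanticipating
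strategy.

Put $s_{k}=t_{k}\wedge\tau$ and $v_{i}=\psi_{i}+\chi_{i}$. On
$[s_{k},s_{k+1}]$ the process
$\chi_{i_{k}}(x_{t})e^{-\phi_{t}}-\gamma t$ is a local supermartingale.
It is dominated by a constant plus $\gamma\tau$, and
$E\tau\leq2r_{D}^{2}$, so it is a supermartingale. Together with It\^o's
formula for $\psi_{i_{k}}$, this shows that the expected running payoff
on $[s_{k},s_{k+1}]$ is at most
$$
E\big[v_{i_{k}}(x_{s_{k}})e^{-\phi_{s_{k}}}
-v_{i_{k}}(x_{s_{k+1}})e^{-\phi_{s_{k+1}}}+\gamma(s_{k+1}-s_{k})\big].
$$
The expression in brackets vanishes if $t_{k}\geq\tau$. By \eqref{chi},
replacing $v_{i_{k}}$ with $u$ changes it by at most
$\kappa_{i_{k}}e^{-\phi_{t_{k}}}I_{t_{k}<\tau}$, which is the cost paid
at time $t_{k}$. Summing over $k$ and using $u=g$ on $\partial D$, we
get $J\leq u(x)+2\gamma r_{D}^{2}$ for every control of the maximizer.
Since $\gamma$ is arbitrary, the value is $u(x)$. \qed

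\section{Proof of Theorem \ref{thm scales}}\label{sec scales}

Write $q_{M,x}$ for $q_{(0,0,M),x}$. Call a ball $D=D_{r}(x)$
\emph{$(M,\eta)$-mixed} if $V_{D}q_{M,x}-q_{M,x}$ takes a value greater
than $\eta r^{2}$ and a value less than $-\eta r^{2}$. Fix a dense
sequence $M_{1},M_{2},\dots$ of symmetric matrices. The theorem follows
at once from the next two lemmas.

\begin{lemma}
There is an $n=n(d,\delta,K,K_{1},\varepsilon)$ such that a ball of
radius at most $1/n$ is $\varepsilon$-flat if it is not
$(M_{i},1/n)$-mixed for any $i\leq n$.
\end{lemma}

\begin{proof}
Suppose that for each $n$ the assertion fails for a valuation $V^{n}$
and a ball $D^{n}=D_{r_{n}}(x_{n})$. Put
$$
w^{n}_{M}(y)=r_{n}^{-2}V^{n}_{D^{n}}q_{M,x_{n}}(x_{n}+r_{n}y),
\qquad|y|\leq1 .
$$
By Lemma \ref{lem basic} (iii), along a subsequence $w^{n}_{M}\to w_{M}$
uniformly for every $M$. The limit is continuous in $M$, and
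$|w_{M}-q_{M,0}|\leq N(1-|y|^{2})$ with $N$ depending on $M$. The
function $w_{M}-q_{M,0}$ does not change sign if $M=M_{i}$, and hence
for any $M$.

Assumption \ref{as affine} gives $w_{M+2sI}=w_{M}+s$. So for each real
$s$ the function $w_{M}-q_{M,0}+s(1-|y|^{2})$ is either nonnegative or
nonpositive. The two corresponding sets of $s$ are closed and nonempty
and cover $\bR$, so they meet. Therefore
$$
w_{M}=q_{M,0}+F(M)(1-|y|^{2}),\qquad F(M):=w_{M}(0).
$$
By \eqref{dom} and \eqref{Plim}, $F\in\cI$.

Since $D^{n}$ is not $\varepsilon$-flat, there is a $V^{n}$-harmonic
$u_{n}$ in $D^{n}$, with $|u_{n}|\leq r_{n}^{2}$, which violates the
definition of flatness for this $F$. By (F1), a subsequence of
$r_{n}^{-2}u_{n}(x_{n}+r_{n}y)$ converges locally uniformly in the unit
ball to a function $\bar u$. Rescaling the inequalities of Lemma
\ref{lem basic} (ii) and passing to the limit, we get
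$$
P\big(0,0,\pm\nabla^{2}(\bar u-w_{M})\big)\geq0
$$
in the viscosity sense, for every $M$.

Let a smooth $\varphi$ touch $\bar u$ from above at a point where
$\nabla^{2}\varphi=M$. There $\nabla^{2}(\varphi-w_{M})=2F(M)I$, so
$F(M)\geq0$. Touching from below gives $F(M)\leq0$. Thus $\bar u$ is a
viscosity solution of $F(\nabla^{2}\bar u)=0$. For large $n$ this
contradicts the choice of $u_{n}$.
\end{proof}

\begin{lemma}
Fix $M$ and $\eta\in(0,1]$, and put $r_{k}=2^{-k}R$. For
$x\in D_{R}(x_{0})$, the number of $k\geq0$ such that $D_{r_{k}}(x)$ is
$(M,\eta)$-mixed has a measurable majorant with integral at most
$NR^{d}$, where $N=N(d,\delta,K,K_{1},M,\eta)$.
\end{lemma}

\begin{proof}
The constants below depend only on the listed quantities. Put
$$
A_{k}=E_{r_{k}}\big((0,0,M),\eta/4\big)\cap D_{2R}(x_{0}),
$$
with $E_{t}$ from \eqref{setE}. These sets increase with $k$. Discarding
a bounded number of $k$, we may assume that $r=r_{k}$ is as small as
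needed. Let $D=D_{r}(x)$ be mixed, and put $w=V_{D}q_{M,x}-q_{M,x}$.

Since $\min w<-\eta r^{2}$, Lemma \ref{lem key} gives
$|\Gamma|\geq2c_{1}r^{d}$. By \eqref{deep} and the bound
$|w|\leq NG_{D}$, the distance from $\Gamma$ to $\partial D$ is at least
$r/N$. Hence \eqref{small} shows that $\Gamma\subset A_{k+m}$ for all
sufficiently large $m$.

Since $\max w>\eta r^{2}$, Lemma \ref{lem basic} (iii) gives a ball
$D''\subset D$ of radius $c_{2}r$ on which $w>\eta r^{2}/2$. For
$y\in D''$, Assumption \ref{as affine} yields
$$
V_{D}q_{M,y}(y)\geq w(y)-Nr^{3}>\eta r^{2}/4 .
$$
So $D''\cap A_{k}=\emptyset$.

Let $T_{k}=\exp(r_{k}^{2}\Delta)$ be the heat operator on $\bR^{d}$, and
put
$$
\Psi_{k}=I_{A_{k+m}\setminus A_{k}}+|(T_{k+m}-T_{k})I_{A_{k}}|^{2}.
$$
At least one of the sets $D\cap A_{k+m}\setminus A_{k}$ and
$D\cap A_{k}$ has measure at least $c_{1}r^{d}$. In the second case
$T_{k}I_{A_{k}}\geq c_{3}$ on $D$, with $c_{3}$ independent of $m$. We
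fix $m$ so large that also $T_{k+m}I_{A_{k}}\leq c_{3}/2$ on the ball
concentric with $D''$ of half the radius. In both cases the average of
$\Psi_{k}$ over $D_{r_{k}}(x)$ is at least a constant $c_{4}>0$.

The number of mixed balls centered at $x$ is thus at most a constant
plus $c_{4}^{-1}$ times the sum of these averages. By Fubini's theorem
it remains to bound $\sum_{k}\int\Psi_{k}\,dy$.

Clearly $\sum_{k}|A_{k+m}\setminus A_{k}|\leq m|D_{2R}|$. Next, put
$e_{k}=(T_{k}I_{A_{k}},I_{A_{k}})_{L_{2}}$, so that
$0\leq e_{k}\leq|D_{2R}|$. The Fourier multiplier of $T_{k+m}-T_{k}$
takes values in $[0,1]$, the kernel of $T_{k+m}$ is positive, and
$A_{k}\subset A_{k+m}$. Hence
$$
\|(T_{k+m}-T_{k})I_{A_{k}}\|_{L_{2}}^{2}
\leq(T_{k+m}I_{A_{k}},I_{A_{k}})_{L_{2}}-e_{k}\leq e_{k+m}-e_{k}.
$$
The sum over $k$ telescopes, and
$\sum_{k}\int\Psi_{k}\,dy\leq2m|D_{2R}|$.
\end{proof}

\end{document}
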